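\documentclass[10pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of Generalization in Contextual Markov Decision Processes without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization theorem of Xie, Wang, Ding, Wang, and Li for Markov decision processes with a hidden context. Their proof establishes Lipschitz continuity of the value in the policy and then covers the policy space by a finite net. We replace both steps by one classical identity: the value of a randomized policy is an average of the values of finitely many deterministic policies, with weights that do not depend on the context. Hoeffding's inequality then gives the theorem for every policy class. The resulting bound is also sharper, as it has no discretization error, has no logarithm of the sample size, and counts observation sequences in place of histories.
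\end{abstract}

\section{Introduction}\label{sec:intro}

Selecting a policy by its average performance on sampled scenarios is a long-standing approach to planning and reinforcement learning \cite{kearns,pegasus,tamar,ye}. In a contextual Markov decision process (MDP) \cite{hallak}, a scenario is a context that fixes the dynamics and the rewards, and one asks how many contexts must be sampled before the best policy on the sample is nearly best on the population. Xie, Wang, Ding, Wang, and Li \cite{xie} meet this question in adaptive cancer therapy, where the context is hidden and stands for a patient. Their main theorem, the first of \cite[Section~2.1]{xie} and the one they use to interpret their experiments, bounds the optimality gap on finite spaces for an arbitrary class of randomized, history-dependent policies.

The difficulty is that such a class may be infinite. It is handled in \cite{xie} by discretization. A performance-difference argument shows that the value is Lipschitz in the policy, a volume comparison bounds the size of a net of policies, and the mesh of the net is balanced against the sampling error. Covering numbers of policy classes play a similar role in \cite{ye}. No net is needed when one optimizes over \emph{all} policies, since the optimum is then attained by a deterministic policy, and the bound for finite classes applies \cite[Proposition~1]{tamar}. That reasoning does not reach a restricted class. A class of softmax policies, for instance, has no deterministic member.

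In this manuscript we apply the reduction to deterministic policies to the \emph{estimation error} rather than to the optimizer. For every sample, the error of a randomized policy is an average of the errors of deterministic policies. It is therefore enough to control the latter, whether or not they belong to the class.

The ingredients of this argument are known. The averaging identity is the elementary direction of Kuhn's equivalence between behavior and mixed strategies \cite{kuhn}, which we prove in the form needed, and the deterministic policies we use are the policy trees of \cite{kaelbling}. The closest earlier bound is the one in \cite{tamar} just mentioned. For normal-form games, the passage from pure to mixed strategies is combined with Hoeffding's inequality in \cite[Lemma~2.4 and Theorem~3.4]{areyan}, and a reduction of stochastic to deterministic policies is also used in \cite{kearns,pegasus}. Our contribution is to show that these ideas give the theorem of \cite{xie} in full, with two gains.

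First, the proof becomes much shorter. It uses neither of the two lemmas of \cite{xie}, and involves no value recursion, no metric on policies, no net, and no mesh to choose. The only result quoted is Hoeffding's inequality, which the original proof also needs.

Second, the bound improves. With horizon $T$, observation space $\cY$, action space $\cA$, and $N$ samples, the complexity term changes
\begin{align*}
\text{from}\quad(|\cA|-1)\log\big(1+8T\sqrt N\big)\sum_{t=1}^{T}|\cY|^{t}|\cA|^{t-1}
\qquad\text{to}\qquad\log|\cA|\,\sum_{t=1}^{T}|\cY|^{t},
\end{align*}
and the additive discretization error disappears.

Section~\ref{sec:formulation} sets up the model and states the bounds, Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proof} contains the proofs. For completeness, we also include a direct proof, by a known method, of the companion bound in \cite{xie} for values that are Lipschitz in the context. The main theorem does not depend on it.

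\section{Problem Formulation}\label{sec:formulation}

This section recalls the setting of \cite{xie} in Section~\ref{sec:cmdp}, and states the generalization guarantees in Section~\ref{sec:bounds}.

\subsection{Contextual Markov Decision Processes}\label{sec:cmdp}

Let $\cX$, $\cY$, $\cA$, and $\cC$ be the spaces of states, observations, actions, and contexts, and let $T\geq1$ be the horizon. Under a context $c\in\cC$, the process starts from $x_0\sim\mu_c$, emits the observation $y_t=O_c(x_t)$, pays the reward $r_c(x_t,a_t)$, and moves to $x_{t+1}\sim P_c(\cdot\mid x_t,a_t)$. A policy $\pi$ sees only the history $h_t=(y_0,a_0,\ldots,a_{t-1},y_t)$, and draws $a_t\sim\pi_t(\cdot\mid h_t)$. Let $c_1,\ldots,c_N$ be independent samples from a distribution $\cD$ on $\cC$. The values of $\pi$ in one context, on the population, and on the sample are
\begin{align*}
J(\pi;c):=\EE^\pi_c\Big[\sum_{t=0}^{T-1}r_c(x_t,a_t)\Big],\qquad
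J(\pi;\cD):=\EE_{c\sim\cD}\big[J(\pi;c)\big],\qquad
\hat J_N(\pi):=\frac1N\sum_{i=1}^NJ(\pi;c_i),
\end{align*}
where $J(\pi;\cdot)$ is understood to be measurable. We write $\Delta(\pi):=\hat J_N(\pi)-J(\pi;\cD)$ for the estimation error. Given a class $\Pi$ of policies, sample average approximation returns a maximizer $\hat\pi_N$ of $\hat J_N$ over $\Pi$.

\subsection{Generalization from Sampled Contexts}\label{sec:bounds}

For finite $\cY$ and $\cA$, we denote the numbers of observation sequences and of histories by
\begin{align*}
M:=\sum_{t=0}^{T-1}|\cY|^{t+1},\qquad|\cH|:=\sum_{t=0}^{T-1}|\cY|^{t+1}|\cA|^t.
\end{align*}
We can now state the main theorem. The bound of \cite{xie} is \eqref{eq:original}, and our proof yields the stronger bound \eqref{eq:sharp}.

\begin{theorem}\label{thm:main}
Let $\cX$, $\cY$, and $\cA$ be finite, let all rewards lie in $[0,\bar r]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every class $\Pi$ of history-dependent policies and every maximizer $\hat\pi_N$ of $\hat J_N$ over $\Pi$ satisfy
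\begin{align}
\sup_{\pi\in\Pi}J(\pi;\cD)-J(\hat\pi_N;\cD)
&\leq T\bar r\sqrt{\frac{2M\log|\cA|+2\log(2/\delta)}{N}}\label{eq:sharp}\\
&\leq T\bar r\sqrt{\frac{2(|\cA|-1)|\cH|\log\big(1+8T\sqrt N\big)+2\log(2/\delta)}{N}}+\frac{T\bar r}{\sqrt N}.\label{eq:original}
\end{align}
\end{theorem}

To compare the two bounds, suppose $|\cY|\geq2$. Then $M\leq2|\cY|^T$, whereas $|\cH|\geq|\cY|^T|\cA|^{T-1}$. The saving arises because a deterministic policy can reconstruct its past actions from its past observations. The bound remains exponential in $T$, which cannot be avoided without further assumptions \cite[Proposition~2]{tamar}. We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

The companion bound of \cite{xie} makes such a further assumption, namely regularity in the context, and allows infinite spaces. We record it with the explicit value $6\sqrt d$ for its dimensional constant.

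\begin{theorem}\label{thm:lipschitz}
Let $\cC\subset\RR^d$ be compact with Euclidean diameter $D$, let all rewards lie in $[0,\bar r]$, and let $J(\pi;\cdot)$ be $L_T$-Lipschitz for each $\pi\in\Pi$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every maximizer $\hat\pi_N$ of $\hat J_N$ over $\Pi$ satisfies
\begin{align*}
\sup_{\pi\in\Pi}J(\pi;\cD)-J(\hat\pi_N;\cD)\leq2L_TD\left(\frac{6\sqrt d\,\log(2N)}{N^{\min\{1/2,1/d\}}}+\sqrt{\frac{\log(1/\delta)}{2N}}\right).
\end{align*}
\end{theorem}

In \cite{xie}, this bound is deduced from the Wasserstein convergence rates of \cite{fournier}. Appendix~\ref{app:lipschitz} replaces that citation by the dyadic argument that goes back to \cite{dudley}, following \cite[Section~2]{kloeckner}. We claim no novelty for that argument.

\section{Concluding Remarks}\label{sec:conclusion}

In this manuscript, we have derived the generalization theorem of \cite{xie} from the fact that the estimation error is largest at a deterministic policy. This (1) removes the continuity and covering arguments from the proof, and (2) sharpens the bound. Like the original, the bound is the same for every policy class, and so does not exploit the smallness of a particular one.

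\paragraph{Use of Large Language Models (LLMs).} This manuscript, including its proofs, was written by an LLM.

\appendix

\section{Proofs for Section~\ref{sec:formulation}}\label{app:proof}

\subsection{The Main Theorem}\label{app:main}

A \emph{policy tree} is a map $g$ that assigns an action to each observation sequence $y_{0:t}=(y_0,\ldots,y_t)$ with $0\leq t<T$. We regard it as the policy that plays $a_t=g(y_{0:t})$. The set $\cG$ of policy trees has $|\cA|^M$ elements. The following form of Kuhn's observation \cite{kuhn} says that a policy can make all its random choices before the context is drawn.

\begin{lemma}\label{lem:mixture}
Let $\cX$, $\cY$, and $\cA$ be finite. For each policy $\pi$, there is a probability distribution $w_\pi$ on $\cG$ such that
\begin{align*}
J(\pi;c)=\sum_{g\in\cG}w_\pi(g)\,J(g;c)\qquad\text{for all }c\in\cC.
\end{align*}
\end{lemma}

\begin{proof}
Build a random tree $G$ by going through the observation sequences in order of increasing length and drawing, given all earlier draws,
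\begin{align*}
G(y_{0:t})\sim\pi_t\big(\cdot\mid y_0,G(y_0),y_1,\ldots,G(y_{0:t-1}),y_t\big).
\end{align*}
The law $w_\pi$ of $G$ does not involve $c$. Now fix $c$ and a trajectory $(x_t,a_t)_{t<T}$, and put $y_t=O_c(x_t)$. By the chain rule,
\begin{align*}
\prod_{t<T}\pi_t(a_t\mid h_t)=\PP\big(G(y_{0:t})=a_t\text{ for all }t<T\big)=\sum_{g\in\cG}w_\pi(g)\prod_{t<T}\mathbf 1\{g(y_{0:t})=a_t\}.
\end{align*}
Multiplying by $\mu_c(x_0)\prod_{t<T-1}P_c(x_{t+1}\mid x_t,a_t)$ shows that the probability of the trajectory under $\pi$ is the $w_\pi$-average of its probabilities under the trees. Multiplying further by its total reward and summing over trajectories gives the claim.
\end{proof}

We combine this with Hoeffding's inequality \cite{hoeffding}: the average of $N$ independent random variables in $[0,B]$ differs from its mean by more than $s>0$ with probability at most $2\exp(-2Ns^2/B^2)$.

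\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\bar r>0$. Let $2s$ denote the right-hand side of \eqref{eq:sharp}. Since $J(g;c)\in[0,T\bar r]$, Hoeffding's inequality and a union bound give
\begin{align*}
\PP\Big(\max_{g\in\cG}|\Delta(g)|>s\Big)\leq2|\cA|^M\exp\Big(-\frac{2Ns^2}{T^2\bar r^2}\Big)=\delta.
\end{align*}
By Lemma~\ref{lem:mixture}, we have $\Delta(\pi)=\sum_gw_\pi(g)\Delta(g)$. Hence, outside the event above, $|\Delta(\pi)|\leq s$ for every policy $\pi$. For any $\pi\in\Pi$, we then obtain
\begin{align}\label{eq:gap}
J(\pi;\cD)-J(\hat\pi_N;\cD)\overset{(a)}{\leq}\Delta(\hat\pi_N)-\Delta(\pi)\leq2s,
\end{align}
where (a) uses $\hat J_N(\pi)\leq\hat J_N(\hat\pi_N)$. This proves \eqref{eq:sharp}. Finally, \eqref{eq:original} holds because $M\leq|\cH|$, $\log|\cA|\leq|\cA|-1$, and $\log(1+8T\sqrt N)\geq\log9>1$.
\end{proof}

\subsection{The Companion Bound}\label{app:lipschitz}

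Here we use McDiarmid's inequality \cite{mcdiarmid}: if a function $Z$ of $N$ independent variables changes by at most $B/N$ when one variable is replaced, then $Z\leq\EE Z+B\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Put $Z=\sup_{\pi\in\Pi}|\Delta(\pi)|$, $b=\sqrt d\,L_TD$, and $\theta=\min\{1/2,1/d\}$. By step (a) of \eqref{eq:gap}, the optimality gap is at most $2Z$. Since $Z$ is $(L_T/N)$-Lipschitz in each $c_i$, McDiarmid's inequality applies with $B=L_TD$. It therefore suffices to show that $\EE Z\leq6b\log(2N)N^{-\theta}$.

Enclose $\cC$ in a cube of side $D$. Repeated bisection gives nested Borel partitions $\cQ_0=\{\cC\},\cQ_1,\ldots$ of $\cC$, where $\cQ_j$ has at most $2^{jd}$ nonempty cells, each of diameter at most $\sqrt d\,D2^{-j}$. Choose a point in every cell. For $\pi\in\Pi$ and $f=J(\pi;\cdot)$, let $f_j(c)$ be the value of $f$ at the chosen point of the cell of $\cQ_j$ containing $c$. With $m=\lfloor d^{-1}\log_2N\rfloor$, write
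\begin{align*}
f=f_0+\sum_{j=1}^m(f_j-f_{j-1})+(f-f_m).
\end{align*}
Here $f_0$ is constant, $f_j-f_{j-1}$ is constant on the cells of $\cQ_j$ with $|f_j-f_{j-1}|\leq b2^{1-j}$, and $|f-f_m|\leq b2^{-m}$. Integrating against $\widehat\cD_N-\cD$, where $\widehat\cD_N$ is the empirical distribution, gives
\begin{align*}
Z\leq2b\Big(2^{-m}+\sum_{j=1}^m2^{-j}\sum_{Q\in\cQ_j}\big|\widehat\cD_N(Q)-\cD(Q)\big|\Big).
\end{align*}
Since $\widehat\cD_N(Q)$ has mean $\cD(Q)$ and variance at most $\cD(Q)/N$, the Cauchy--Schwarz inequality bounds the mean of the inner sum by $\sum_Q\sqrt{\cD(Q)/N}\leq\sqrt{2^{jd}/N}$. Consequently,
\begin{align*}
\EE Z\leq2b\Big(2^{-m}+\sum_{j=1}^m\frac{2^{j(d/2-1)}}{\sqrt N}\Big)\overset{(b)}{\leq}2b(m+2)N^{-\theta}\overset{(c)}{\leq}6b\log(2N)N^{-\theta},
\end{align*}
where (b) uses $2^{-m}\leq2N^{-1/d}$ and $1\leq2^j\leq N^{1/d}$ for $1\leq j\leq m$, and (c) uses $m+2\leq2\log_2(2N)\leq3\log(2N)$.
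\end{proof}

\end{document}
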